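# A Continuum of Critical Points of the t-SNE Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haridas and Murray recently showed that the t-SNE energy of a radially symmetric distribution has infinitely many distinct critical points, provided that two conjectures about its gradient flow are true. We prove this conclusion without the conjectures, and we show that it does not require symmetric data. For every compactly supported density, every continuous bandwidth and every embedding dimension, the critical values of the energy fill an interval. Each value in the interval is attained by a full-dimensional embedding map which displays spurious clusters. For atomless data with arbitrary support, we obtain uncountably many distinct critical maps whenever the symmetrized affinities do not have constant row sums. The proofs replace gradient descent by continuous selections and an equivariant fixed point theorem.

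## 1 Introduction

Many dimension reduction methods draw a picture of a data set by minimizing an energy. When the energy is non-convex, the picture returned by gradient descent is only one of its critical points. It then matters how many critical points there are and how much they differ.

This question is especially relevant for t-SNE (van der Maaten and Hinton, 2008), whose output depends visibly on the initialization. Haridas and Murray (2026) studied it for the continuum form of the energy. Their main theorem concerns radially symmetric data in $\mathbb R^d$ embedded into $\mathbb R^m$, with $d,m\ge2$. It gives infinitely many distinct critical points, conditionally on two conjectures. The first is that the gradient flow has bounded first moments. The second is that a flow which starts from a map converges to a map, and not to a general coupling.

We remove both conjectures, and we obtain a continuum of critical points for data with no symmetry. The paper proceeds as follows.

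1. Section 2 recalls the energy and introduces our main hypothesis, that the row sums of the symmetrized affinity are not constant. This holds for every compactly supported density, and for every density when the bandwidth is constant (Proposition 2).

2. Section 3 provides two tools. One assigns an equilibrium position to each data point, continuously in the configuration of the others. The other is a fixed point theorem which uses reflections of the embedding space.

3. Section 4 treats data with arbitrary support. The main hypothesis gives uncountably many distinct critical maps (Theorem 8). For rotation invariant data we obtain infinitely many even when that hypothesis fails (Theorem 9). This makes the theorem of Haridas and Murray unconditional.

4. Section 5 contains the main result (Theorem 12). It implies that for every compactly supported density and all $d,m\ge1$, **every number in some interval $(-c_0,0)$ is a critical value**. The corresponding maps have $2m+1$ separated clusters and lie in no hyperplane.

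Several questions remain open. We bypass the two conjectures and do not decide them. We do not treat non-symmetric data with constant row sums, or finite samples. We also do not claim that our critical points are local minimizers. The maps of Section 4 take values in a line, and are shown to be stable only against moving individual points along it.

### 1.1 Related Literature

The closest work is Haridas and Murray (2026). We use their formulation of the energy and of distinctness. The row sum function $s$ below appears in their computation of the second variation at a constant map. Theorem 9 follows their idea of pairing a discrete symmetry of the data with one of the embedding.

Auffinger and Fletcher (2023) obtained the energy over couplings as a large data limit when the perplexity is proportional to the sample size. They, and Gu and Auffinger (2025) for more general kernels, studied the existence and compact support of global minimizers. Smaller perplexities are considered by Murray and Pickarski (2024a) and Calder et al. (2026). Murray and Pickarski (2024b) showed that optimal couplings are maps for some simpler dimension reduction energies.

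For finitely many points, Jeong and Wu (2024) gave conditions under which the gradient flow stays bounded. Weinkove (2024) gave affinities for which it diverges. The dilation identity in our Lemma 5 is the continuum form of his computation for the second moment.

Our tools come from other fields. The principle that a continuum of players has equilibria in pure strategies goes back to Schmeidler (1973). We use the selection theorem of Fryszkowski (1983) and Bressan and Colombo (1988). Sign patterns parametrized by a sphere appear in Hobby and Rice (1965), and Borsuk–Ulam theorems for products of spheres in Fadell and Husseini (1988) and Ramos (1996). Large families of discontinuous equilibria are also known for nonlocal phase transition models (Bates and Chmaj, 1999).

## 2 Energetic model

### 2.1 The energy and its critical points

We work in the standard Euclidean case of Haridas and Murray (2026). Let $\mu$ be a probability measure on $\mathbb R^d$ with support $X$, and let $\sigma$ be a positive bandwidth function. Set
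$$
\gamma(x,x')=\frac{e^{-|x-x'|^2/2\sigma(x)^2}}{Z(x)},\qquad \Xi(x,x')=\frac{\gamma(x,x')+\gamma(x',x)}2,\qquad s(x)=\int\Xi(x,x')\,\mu(dx'),
$$
where $Z(x)$ is chosen so that $\int\gamma(x,x')\,\mu(dx')=1$. Then $s>1/2$ and $\int s\,d\mu=1$. We discard the null set on which $s=\infty$.

Write $L(y)=\log(1+y\cdot y)$ and $K(y)=(1+y\cdot y)^{-1}$. Let $\Pi(\mu)$ be the set of probability measures on $X\times\mathbb R^m$ with first marginal $\mu$, with the weak topology. The t-SNE energy is
$$
\mathcal C(\pi)=\iint\Xi(x,x')L(y-y')\,d\pi\,d\pi'+\log I(\pi),\qquad I(\pi)=\iint K(y-y')\,d\pi\,d\pi' .
$$
A data point $x$ placed at $y$ feels the potential
$$
V_\pi(x,y)=\int\Big[\Xi(x,x')\big(L(y-y')-L(y')\big)+\frac{K(y-y')}{I(\pi)}\Big]\pi(dx'dy').
$$
The gradient of the energy, denoted $\mathcal E[\pi]$ by Haridas and Murray, is $2\nabla_yV_\pi$.

A measurable map $T$ induces the coupling $\pi_T=(\mathrm{id},T)_\sharp\mu$, and we write $\mathcal C(T)$, $I(T)$ and $V_T$. We call $T$ a *critical map* if its energy is finite and
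$$
\nabla_yV_T(x,T(x))=0\quad\text{for $\mu$-a.e. }x .
$$
It is *pointwise stable* if, in addition, $T(x)$ is a strict local minimizer of $V_T(x,\cdot)$ for a.e. $x$.

Two maps are *equivalent* if a pair of isometries of $\mathbb R^d$ and $\mathbb R^m$ carries one induced coupling to the other. Otherwise they are *distinct*.

**Lemma 1.** *The function $V_\pi(x,\cdot)$ is holomorphic on $\{y\in\mathbb C^m:|\operatorname{Im}y|<1\}$. If $\pi_n\to\pi$ in $\Pi(\mu)$, then $V_{\pi_n}(x,\cdot)\to V_\pi(x,\cdot)$ locally uniformly there.*

*Proof.* If $|\operatorname{Im}y|\le b<1$, then $\operatorname{Re}(1+y\cdot y)\ge1-b^2+|\operatorname{Re}y|^2$. So $L$ and $K$ are holomorphic, and $\nabla L$ and $K$ are bounded on this smaller tube. Hence $L(y-y')-L(y')$ is bounded in $y'\in\mathbb R^m$, locally uniformly in $y$. This gives holomorphy.

All the couplings have first marginal $\mu$. Pointwise convergence therefore follows by approximating $\Xi(x,\cdot)$ in $L^1(\mu)$ by bounded continuous functions. Montel's theorem makes it locally uniform. ∎

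### 2.2 Assumptions

Assumption (I) is in force throughout. The others are cited where they are used.

- **(I)** $\mu$ has no atoms, and $\sigma$ is continuous and positive.
- **(II)** $s$ is not $\mu$-a.e. equal to $1$. Equivalently, $\mu(s<1)>0$.
- **(III)** $X$ is compact.
- **(IV)** $d\ge2$, both $\mu$ and $\sigma$ are invariant under rotations of the $(x_1,x_2)$-plane, and $\mu(x_1=x_2=0)=0$.

Assumption (II) fails for the uniform measure on a sphere with constant bandwidth, which is covered by (IV). The next result shows that such failures are exceptional.

**Proposition 2.** *Assumption (II) holds in each of the following cases.*

1. *$\mu$ has a density and compact support.*
2. *$\mu$ has a density and $\sigma$ is constant.*
3. *$X$ is compact and $\sigma$ belongs to a certain open dense subset of $C(X;(0,\infty))$.*

*Proof.* We have $2s(x)-1=\int\gamma(x',x)\,\mu(dx')$. In case 1, this function is real analytic on $\mathbb R^d$ and tends to zero at infinity. So it equals $1$ only on a Lebesgue null set.

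In case 2, the function is $\Gamma*\lambda$, where $\Gamma(x)=e^{-|x|^2/2\sigma^2}$ and $\lambda=\mu/Z$. The quotient $(\Gamma*\lambda)/\Gamma$ is a Laplace transform, hence analytic in the interior of the convex set where it is finite. If (II) fails, it follows that $\Gamma*\lambda=1$ on an open set. Uniqueness of Laplace transforms gives $\lambda=dx/\int\Gamma$, that is, $\mu=(\Gamma*\mu)\,dx/\int\Gamma$. The Fourier transform of $\mu$ then vanishes away from the origin, contradicting its continuity.

In case 3, $s\in C(X)$ depends continuously on $\sigma$, so (II) is an open condition. For density, fix $x\in X$ and put $\beta=1/(2\sigma^2)$. The derivative of $\gamma(x',x)$ with respect to $\beta(x')$ is
$$
\gamma(x',x)\Big(\int|z-x'|^2\gamma(x',z)\,\mu(dz)-|x-x'|^2\Big),
$$
which is positive for $x'$ near $x$. If $s\equiv1$, adding a small bump to $\beta$ near $x$ therefore makes $s(x)>1$. ∎

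## 3 Selections and symmetries of the embedding space

A critical map is a fixed point of the procedure which computes $V_T$ and then moves each $x$ to a critical point of $V_T(x,\cdot)$. For a single $x$ this cannot be done continuously, since critical points appear and disappear. For an atomless population it can, because different data points may jump at different moments.

### 3.1 Continuous selections

A multifunction $E$ is *lower semicontinuous* if, whenever $p_n\to p$, every point of $E(p)$ is a limit of points of $E(p_n)$. A subset of $L^1$ is *decomposable* if, together with $u$ and $v$, it contains $u1_A+v1_{A^c}$ for every measurable $A$. We use the following result.

**Selection theorem** (Bressan and Colombo, 1988). *Let $\nu$ be an atomless probability measure. Every lower semicontinuous multifunction from a separable metric space to the nonempty closed decomposable subsets of $L^1(\nu;\mathbb R^m)$ has a continuous selection.*

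Let $G=\{\pm1\}^m$. It acts on $\mathbb R^m$ by changing the signs of coordinates. It acts freely on $\Omega_n=(\mathbb S^n)^m$ by the antipodal map in each factor.

**Lemma 3.** *Let $P$ be a separable metric space and $N\subseteq X$ a Borel set of positive measure. For $p\in P$ and $x\in N$, let $E(p,x)$ be a nonempty subset of a fixed ball in $\mathbb R^m$. Suppose that each $E(p,\cdot)$ has a Borel graph and each $E(\cdot,x)$ is lower semicontinuous.*

1. *There is a continuous $S:P\to L^1(N;\mathbb R^m)$ with $S(p)(x)\in\overline{E(p,x)}$ a.e.*
2. *Suppose also that $G$ acts continuously on $P$ and $E(gp,x)=gE(p,x)$. Then for each $n$ there is a continuous $\tilde S:\Omega_n\times P\to L^1(N;\mathbb R^m)$ with $\tilde S(\omega,p)(x)\in\overline{E(p,x)}$ a.e. and $\tilde S(g\omega,gp)=g\tilde S(\omega,p)$.*

*Proof.* Let $\mathcal S(p)$ be the set of measurable selections of $\overline{E(p,\cdot)}$. It is closed and decomposable. By the measurable projection and selection theorems it is nonempty, and
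$$
\operatorname{dist}_{L^1}(T,\mathcal S(p))=\int_N\operatorname{dist}(T(x),E(p,x))\,\mu(dx).
$$
Dominated convergence shows that $\mathcal S$ is lower semicontinuous. The selection theorem gives part 1.

For part 2, fix an injective Borel function $\theta:X\to[0,1]$. For $\omega\in\Omega_n$, define $g_\omega:X\to G$ by
$$
g_\omega(x)_i=\operatorname{sign}\sum_{l=0}^n\omega_{i,l}\,\theta(x)^l .
$$
A nonzero polynomial has finitely many roots and $\mu$ has no atoms. So $g_\omega$ is defined a.e. and is continuous in measure with respect to $\omega$. Moreover $g_{h\omega}=hg_\omega$ for $h\in G$. Set
$$
\tilde S(\omega,p)=\sum_{g\in G}1_{\{g_\omega=g\}}\;gS(gp).
$$
This has the required properties, since $G$ is abelian and each element is its own inverse. ∎

### 3.2 A fixed point theorem with constraints

The parameter $\omega$ lets us impose any finite number of additional equations on a fixed point.

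**Lemma 4.** *Let $G$ act by linear isometries on a normed space $\mathcal B$, and let $\mathcal K\subseteq\mathcal B$ be nonempty, compact, convex and invariant. Let $F$ be a real representation of $G$ with $\dim F\le n$ and no nonzero fixed vector. Let*
$$
\Phi:\Omega_n\times\mathcal K\to\mathcal B,\qquad \Psi:\Omega_n\times\mathcal K\to F
$$
*be continuous and equivariant, with $\Phi\in\mathcal K$ wherever $\Psi=0$. Then there is $(\omega,p)$ with $\Phi(\omega,p)=p$ and $\Psi(\omega,p)=0$.*

*Proof.* Dugundji's theorem gives a retraction $r:\mathcal B\to\mathcal K$, which we make equivariant by averaging over $G$. Since $r\Phi=\Phi$ wherever $\Psi=0$, we may assume that $\Phi$ takes values in $\mathcal K$.

Fix $\delta>0$. Averaging a Schauder projection gives a finite-dimensional invariant subspace $U$ and a continuous equivariant map $P_\delta:\mathcal K\to\mathcal K\cap U$ which moves points by at most $\delta$. Let $B\subseteq U$ be an invariant closed ball with $\mathcal K\cap U$ in its interior. On $\Omega_n\times B$ define
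$$
\Theta(\omega,u)=\big(u-P_\delta\Phi(\omega,ru),\ \Psi(\omega,ru)\big).
$$

The representations $U$ and $F$ define vector bundles $\underline U$ and $\underline F$ over $\Omega_n/G=(\mathbb{RP}^n)^m$. The map $\Theta$ is a section of the pullback of $\underline U\oplus\underline F$ to the disc bundle of $\underline U$. On the sphere bundle, the straight homotopy from $\Theta$ to $(u,0)$ has no zeros. So the relative mod 2 Euler class of $\Theta$ is the Thom class of $\underline U$ times the top Stiefel–Whitney class of $\underline F$.

Since $F$ is a sum of nontrivial characters, this last class is a product of at most $n$ nonzero linear forms in
$$
H^*\big((\mathbb{RP}^n)^m;\mathbb F_2\big)=\mathbb F_2[t_1,\dots,t_m]/(t_1^{n+1},\dots,t_m^{n+1}).
$$
Such a product is nonzero. By the Thom isomorphism the relative Euler class is nonzero, so $\Theta$ has a zero.

At that zero we have $u\in\mathcal K$, $\Psi(\omega,u)=0$ and $\|u-\Phi(\omega,u)\|\le\delta$. Let $\delta\to0$ and use compactness. ∎

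## 4 Existence of critical maps for general data

In this section we construct critical maps with $m=1$. If $T:X\to\mathbb R$ is critical, then $Te_1:X\to\mathbb R^m$ is critical for every $m$, since all forces are parallel to $e_1$. Distinct maps remain distinct, because an isometry relating two nonconstant such maps preserves the axis.

Let $L^0$ be the space of measurable functions with the topology of convergence in measure. Call $T\in L^0$ *centered* if $\int\arctan T\,d\mu=0$.

The isometries of $\mathbb R^d$ which preserve $\mu$ form a compact Lie group $H$, acting continuously on $L^0$. The centered maps equivalent to a centered map $T$ form the compact orbit
$$
\mathcal O(T)=\{\pm T\circ\phi:\phi\in H\}.
$$

### 4.1 A priori bounds

The following estimate takes the place of the conjectured moment bound. It needs no assumption on the tails of $\mu$.

**Lemma 5.** *Consider all bounded maps $T$ such that $T(x)\,\partial_yV_T(x,T(x))\le0$ for a.e. $x$ with $|T(x)|>1/100$. Their attraction energies $\iint\Xi\,L(T(x)-T(x'))\,d\mu\,d\mu'$ are uniformly bounded. The laws of the centered ones are tight.*

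*Proof.* Write $D=T(x)-T(x')$, $K=K(D)$, $I=I(T)$ and $\varphi(x)=\partial_yV_T(x,T(x))$. Double integrals are against $\mu\otimes\mu$. Since $|L'|\le1$ and $|K'|\le K$, we have $\int|\varphi|\,d\mu\le2$. For Lipschitz $\psi$, symmetrization gives
$$
\int\psi(T)\varphi\,d\mu=\iint\Big(\Xi-\frac KI\Big)KD\,\big(\psi(T(x))-\psi(T(x'))\big).\tag{4.1}
$$

*Step 1: a lower bound on $I$.* Take $\psi(y)=y$. The left side of (4.1) is at most $1/50$. Using $KD^2=1-K$ and $\iint(\Xi-K/I)=0$, we get
$$
\iint\Xi K\ge\frac1I\iint K^2-\frac1{50}.
$$
Let $q=\sum_{j\in\mathbb Z}\mu(j\le T<j+1)^2$. Then $\iint K^2\ge q/4$. By Cauchy–Schwarz,
$$
I\le q\Big(1+2\sum_{l\ge0}\frac1{1+l^2}\Big)\le6q .
$$
Hence $\iint\Xi K\ge1/24-1/50>1/50$. Choose $\Lambda$ with $\iint(\Xi-\Lambda)_+\le1/100$. Then $\iint\Xi K\le\Lambda I+1/100$, so $I\ge\iota:=1/(100\Lambda)$.

*Step 2: a tail bound.* Let
$$
\zeta(u)=\int(1+|u-T(x)|)^{-3/2}\mu(dx),\qquad\text{so that}\qquad\int_{\mathbb R}\zeta\,du=4 .
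$$
For $t\ge1$, let $\psi(0)=0$ and let $\psi'$ be the indicator of $\{\zeta\le16/t\}\cap\{|u|>1/100\}$. The left side of (4.1) is then nonpositive.

The set where $\psi'=0$ has length at most $t/4+1/50\le t/2$. So the nonnegative quantity $KD(\psi(T(x))-\psi(T(x')))$ is at least $1/4$ when $|D|\ge t$. Also, for $u$ between $T(x)$ and $T(x')$,
$$
K^2|D|\le3(1+|D|)^{-3}\le3(1+|u-T(x)|)^{-3/2}(1+|u-T(x')|)^{-3/2}.
$$
Inserting these bounds in (4.1) gives
$$
\frac14\iint_{|D|\ge t}\Xi\ \le\ \frac3I\int_{\{\zeta\le16/t\}}\zeta^2\,du\ \le\ \frac{192}{\iota t}.\tag{4.2}
$$
This bounds the attraction energy uniformly.

*Step 3: tightness.* Since $\Xi>0$, the measure $\mu\otimes\mu$ is absolutely continuous with respect to $\Xi\,\mu\otimes\mu$. Given $0<\varepsilon\le1/4$, (4.2) therefore provides $t$, independent of $T$, with $(\mu\otimes\mu)(|D|\ge t)\le\varepsilon$. Hence $\mu(|T-a|\ge t)\le\varepsilon$ for some $a\in\mathbb R$.

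If $|a|>t+1$, then $|\int\arctan T\,d\mu|\ge\frac34\cdot\frac\pi4-\frac14\cdot\frac\pi2>0$. So a centered $T$ satisfies $\mu(|T|\ge2t+1)\le\varepsilon$. ∎

For a nondegenerate closed interval $J\subseteq\mathbb R$, possibly unbounded, let $M(\pi,J,x)$ be the set of local minimizers of $V_\pi(x,\cdot)$ restricted to $J$. Intervals converge when their endpoints converge in $[-\infty,\infty]$.

**Lemma 6.** *The set $M(\pi,J,x)$ is nonempty and closed, and consists of strict local minimizers. It is lower semicontinuous in $(\pi,J)$ and has a Borel graph in $x$.*

*Proof.* For $y'\ne0$ we have
$$
L(y-y')-L(y')\ge\min\{0,\,2\log|1-y/y'|\}.
$$
So the average of the left side over $y\in[0,\ell]$ is bounded below, uniformly in $\ell$ and $y'$. For fixed $y'$, this average tends to infinity with $\ell$. Fatou's lemma gives $\limsup_{y\to\infty}V_\pi(x,y)=\infty$, and the same holds at $-\infty$. Hence $M$ is nonempty.

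By Lemma 1, $V_\pi(x,\cdot)$ is a nonconstant analytic function. Thus $M$ is locally finite and its points are strict minimizers.

Let $y\in M(\pi,J,x)$ and $(\pi_n,J_n)\to(\pi,J)$. For small $r>0$, the minimizers of $V_{\pi_n}(x,\cdot)$ on $J_n\cap[y-r,y+r]$ converge to $y$. They therefore belong to $M(\pi_n,J_n,x)$ for large $n$. Finally, the graph is Borel because local minimality can be tested at rational points. ∎

We will apply Lemma 3 to the bounded sets $\arctan M$ and then undo the arctangent. The resulting selections take values in $[-\infty,\infty]$, and their finite values lie in $M$.

### 4.2 Data without symmetry

**Proposition 7.** *For every odd continuous $\Psi:L^0\to\mathbb R^n$, there is a centered, pointwise stable critical map $T$ with $\Psi(T)=0$.*

*Proof.* Let $G=\{\pm1\}$ act on couplings by $y\mapsto-y$. Lemmas 3 and 6 give an equivariant selection $S(\omega,\pi,\ell)$ of $M(\pi,[-\ell,\ell],\cdot)$, continuous on $\mathbb S^{n+1}\times\Pi(\mu)\times[1,\infty]$. For $\ell=\infty$ the interval is $\mathbb R$.

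For finite $\ell$, the couplings supported in $\{|y|\le\ell\}$ form a compact convex set in the bounded Lipschitz norm. Apply Lemma 4 on this set, with $\Phi=\pi_S$ and the constraints $(\Psi(S),\int\arctan S\,d\mu)$. We obtain centered maps $T_\ell$ with
$$
T_\ell=S(\omega_\ell,\pi_{T_\ell},\ell),\qquad\Psi(T_\ell)=0 .
$$

A local minimizer $y$ on $[-\ell,\ell]$ satisfies $y\,\partial_yV\le0$, so Lemma 5 applies. Along a sequence $\ell\to\infty$ we have $\omega_\ell\to\omega$ and $\pi_{T_\ell}\to\pi$. Because $S$ is continuous at $\ell=\infty$, we have $\arctan T_\ell\to\arctan T$ in $L^1$, where $T=S(\omega,\pi,\infty)$.

By tightness, $T$ is finite a.e. Hence $T_\ell\to T$ in measure and $\pi=\pi_T$. It follows that $T(x)\in M(\pi_T,\mathbb R,x)$ a.e. The constraints pass to the limit, and the energy is finite by Lemma 5 and Fatou's lemma. ∎

**Theorem 8.** *Assume (II). Then there are uncountably many distinct pointwise stable critical maps $X\to\mathbb R$. Consequently, for all $d,m\ge1$, the t-SNE energy has uncountably many distinct critical maps.*

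*Proof.* For $T=0$ we have $\partial_y^2V_T(x,0)=2(s(x)-1)$, which is negative on a set of positive measure. So the zero map is not pointwise stable. Suppose, for a contradiction, that the centered pointwise stable critical maps lie in countably many orbits $\mathcal O(T_i)$, with $T_i\ne0$.

Let $n=\dim H+1$, and let $\mathcal F$ be the Banach space of bounded odd continuous maps $L^0\to\mathbb R^n$. The elements of $\mathcal F$ with no zero on $\mathcal O(T_i)$ form an open set, by compactness.

This set is also dense. Indeed, $\mathcal O(T_i)$ is a homogeneous manifold of dimension less than $n$ on which $-1$ acts freely. An odd map on it is a section of a rank $n$ bundle over the quotient, so an arbitrarily small odd perturbation removes its zeros. The perturbation extends to $L^0$ by Tietze's theorem, after which we take its odd part.

By Baire's theorem, some $\Psi\in\mathcal F$ has no zero on any $\mathcal O(T_i)$. This contradicts Proposition 7. ∎

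### 4.3 Rotation invariant data

We now return to the setting of Haridas and Murray, where (II) may fail. Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane.

**Theorem 9.** *Assume (IV). For every $k\ge1$ there is a pointwise stable critical map $T_k:X\to\mathbb R$ with $\operatorname{sign}T_k=\operatorname{sign}\sin k\vartheta$ a.e. Infinitely many of these maps are distinct.*

*In particular, if $d\ge2$, $\mu$ and $\sigma$ are radial, and $\mu(\{0\})=0$, then the t-SNE energy has infinitely many distinct critical maps for every $m\ge1$.*

The argument of Haridas and Murray also excludes an atom at the origin, since it requires almost every point to have a full orbit. For $\mu=\delta_0$ every map is constant.

*Proof.* *Step 1: a positivity property.* By (IV), $\vartheta$ is uniformly distributed and independent of the other cylindrical coordinates. So $\mu$, $\sigma$, $\Xi$ and $s$ are invariant under the dihedral group $\mathcal G$ generated by reflections in the walls of $Q=\{0<\vartheta<\pi/k\}$. For $x,x'\in Q$ put
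$$
\Xi_Q(x,x')=\sum_{g\in\mathcal G}(\det g)\,\Xi(x,gx').
$$
By the method of images, this is a combination with positive coefficients of the Dirichlet heat kernels of $Q$ for the variances $\sigma(x)^2$ and $\sigma(x')^2$. Hence $\Xi_Q>0$.

Let $\mathcal P$ be the closed convex set of couplings which are invariant under all maps $(x,y)\mapsto(gx,(\det g)y)$ and give no mass to $Q\times(-\infty,0)$. The potential of $\pi\in\mathcal P$ has the same invariance, and its repulsive part is even in $y$. For $x\in Q$ it follows that
$$
\partial_yV_\pi(x,0)=-\int_{Q\times[0,\infty)}\Xi_Q(x,x')L'(y')\,\pi(dx'dy').\tag{4.3}
$$

*Step 2: approximate solutions.* Put $J_\varepsilon=[\varepsilon,1/\varepsilon]$ and $J_0=[0,\infty)$. Take a selection $S(\pi,\varepsilon)$ of $M(\pi,J_\varepsilon,\cdot)$ on $Q$, continuous on $\mathcal P\times[0,1/100]$. Extend it to $X$ by $S\circ g=(\det g)S$.

For $\varepsilon>0$, apply Schauder's theorem on the couplings in $\mathcal P$ supported in $\{|y|\le1/\varepsilon\}$. This gives $T^\varepsilon=S(\pi_{T^\varepsilon},\varepsilon)$. These maps are centered and satisfy the hypothesis of Lemma 5. As in Proposition 7, along a sequence $\varepsilon\to0$ they converge in measure to a map $T=S(\pi_T,0)$ of finite energy.

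*Step 3: the limit is not zero.* Suppose that $T=0$. Since $\int s\,d\mu=1$, there is a compact set $B\subseteq Q\cap\{s\le1\}$ of positive measure. Let
$$
\lambda=\min_{B\times B}\Xi_Q>0,\qquad\beta_\varepsilon=\operatorname*{ess\,inf}_BT^\varepsilon .
$$
Then $\varepsilon\le\beta_\varepsilon\to0$. Since $L'(y)\ge y$ on $[0,1]$, (4.3) gives, for small $\varepsilon$ and $x\in B$,
$$
\partial_yV_{T^\varepsilon}(x,0)\le-\tfrac12\lambda\mu(B)\beta_\varepsilon .
$$
We also have $L''\le2$, $K''(0)=-2$ and $I(T^\varepsilon)\to1$. Hence, uniformly for $x\in B$ and $0\le y\le2\beta_\varepsilon$,
$$
\partial_y^2V_{T^\varepsilon}(x,y)\le2s(x)-2+o(1)\le o(1).
$$
For small $\varepsilon$, the potential is therefore strictly decreasing on $[0,2\beta_\varepsilon]$. It has no local minimizer relative to $J_\varepsilon$ below $2\beta_\varepsilon$. This contradicts the definition of $\beta_\varepsilon$.

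*Step 4: conclusion.* Since $T\ne0$, (4.3) is strictly negative for $\pi=\pi_T$. So $0$ is not a local minimizer relative to $J_0$. Thus $T>0$ a.e. on $Q$, and $T_k:=T$ is a pointwise stable critical map with the stated signs.

If $\rho_k$ is the rotation by $\pi/k$, then $T_k\cdot(T_k\circ\rho_k)\le0$. Since $\rho_k$ tends to the identity, any limit in measure of a subsequence of $(T_k)$ is zero. A compact orbit $\mathcal O(T_j)$ does not contain zero, so it contains only finitely many of the $T_k$. ∎

## 5 An interval of critical values

We now let $m\ge1$ be arbitrary and assume (II) and (III). We will keep most of the data near the origin and detach a small mass into $2m$ satellites. Lemma 4 cancels the asymmetric part of the potential, and varying the detached mass varies the energy.

Let $\mathcal D=\{y\in\mathbb C^m:|\operatorname{Re}y|<2,\ |\operatorname{Im}y|<1/2\}$. Let $\mathcal B$ be the space of continuous functions on $X\times\overline{\mathcal D}$ which are holomorphic in $y\in\mathcal D$ and real for real $y$, with the supremum norm. The group $G$ acts by $(gV)(x,y)=V(x,gy)$, and $\bar V$ denotes the average of $V$ over $G$.

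On maps with $|T|\le2$, both $V_T\in\mathcal B$ and $\mathcal C(T)$ are Lipschitz with respect to the $L^1$ norm, and $V_{gT}=gV_T$. Let $\mathcal V$ be the closed convex hull of these potentials. It is invariant, and it is compact by the theorems of Arzelà–Ascoli and Mazur.

### 5.1 Robust critical points

Call a real critical point of $V(x,\cdot)$ *robust* if it is isolated among the complex critical points and has nonzero Brouwer index as a zero of the real gradient.

**Lemma 10.** *The set of robust critical points of $V(x,\cdot)$ is lower semicontinuous in $(V,x)\in\mathcal B\times X$. For fixed $V$ its graph is Borel.*

*Proof.* Suppose that the gradient has no zero on a complex sphere in $\mathcal D$ with real center $y$, and has nonzero degree on the real ball with the same center and radius. For a fixed radius this is an open condition on $(V,x,y)$.

Under this condition, the complex zeros inside the sphere form a compact analytic set, which is finite. By additivity of the degree, one of them is robust. Moreover, a critical point is robust exactly when the condition holds with radius $1/l$ for all large integers $l$. Both assertions follow. ∎

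Fix $x_0\in X$ with $s_0:=s(x_0)<1$, and set
$$
R=\sqrt{1/s_0-1}\in(0,1),\qquad\xi(x)=\Xi(x,x_0),\qquad\xi_0=\xi(x_0).
$$
For small $\varepsilon>0$, let $N_\varepsilon$ be a closed ball of $X$ centered at $x_0$, with $\mu(N_\varepsilon)\ge2\varepsilon$ and radius tending to zero with $\varepsilon$.

Let $f_a(u)=a\log(1+u)+(1+u)^{-1}$. With $v=(1+u)^{-1}$,
$$
f_a'=v(a-v),\qquad f_a''=v^2(2v-a),\qquad f_a^{(4)}=6v^4(4v-a).\tag{5.1}
$$
The potential of the zero map is $V_0(x,y)=f_{s(x)}(y\cdot y)$. At $x=x_0$ it is minimized on the sphere $|y|=R$. Define
$$
b_1=4R^4f_{\xi_0}''(2R^2),\qquad b_2=R^2\big(f_{\xi_0}'(4R^2)-f_{\xi_0}'(0)\big).
$$
By (5.1), $b_1=0$ means $\xi_0=2/(1+2R^2)$, and $b_2=0$ means $\xi_0=1+1/(1+4R^2)$. These cannot both hold, by strict convexity of $(1+u)^{-1}$. We can therefore fix pairwise different $\alpha_1,\dots,\alpha_m>0$ with sum $1$ such that
$$
b_1\alpha_i\ne b_2\alpha_j\qquad(i\ne j).\tag{5.2}
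$$

The first order effect of the satellites on the potential will be
$$
W(x,y)=\sum_{j=1}^m\frac{\alpha_j}2\sum_\pm f_{\xi(x)}\big(y\cdot y+R^2\pm2Ry_j\big)+h(x,y\cdot y),
$$
where
$$
h(x,u)=-f_{\xi(x)}(u)+\frac{2(1-s_0)}{1+u}+\xi(x)\log s_0 .
$$

**Lemma 11.** *There are $\kappa>0$ and $\delta_\varepsilon\to0$ such that the following holds for all small $\varepsilon$. Let $V\in\mathcal B$ satisfy $V=\bar V$ and $\|V-V_0-\varepsilon W\|\le\kappa\varepsilon$.*

1. *For every $x\in X$, the origin is a robust critical point of $V(x,\cdot)$.*
2. *For every $x\in N_\varepsilon$ and every $j$, the open ball $B(Re_j,\delta_\varepsilon)$ contains a robust critical point of $V(x,\cdot)$.*

*Proof.* Implied constants do not depend on $x$, $V$, $\varepsilon$ or $\kappa\le1$. By Cauchy's estimates, the derivatives of $V-V_0-\varepsilon W$ used below are $O(\kappa\varepsilon)$.

*Part 1.* The gradient is odd, so by Borsuk's theorem an isolated zero at the origin has odd index. It remains to show that the origin is isolated among the complex critical points.

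Near the origin, write $V(x,y)=U(u)$ with $u_i=y_i^2$ and $U$ holomorphic. Put $\rho=\sum_iu_i$. In these variables $V_0=f_s(\rho)$ and
$$
W=h(x,\rho)+f_\xi(\rho+R^2)+\sum_j\alpha_j\Big[2R^2f_\xi''(\rho+R^2)\,u_j+\tfrac23R^4f_\xi^{(4)}(\rho+R^2)\,u_j^2+O(u_j^3)\Big].\tag{5.3}
$$

The critical point equations are $y_i\,\partial_iU=0$. Suppose that the origin is not isolated. Then it is a limit of critical points whose nonzero coordinates form a fixed nonempty set $\mathcal J$. So the map $(\partial_iU)_{i\in\mathcal J}$ on $\mathbb C^{\mathcal J}$ has a non-isolated zero at $0$. By the inverse function theorem, the real matrix $\mathsf M=(\partial_i\partial_jU(0))_{i,j\in\mathcal J}$ has a real unit null vector $z$.

For $i\in\mathcal J$ we have $0=\partial_iU(0)=s-1+O(\varepsilon)$. Hence every entry of $\mathsf M$ equals $2-s+O(\varepsilon)=1+O(\varepsilon)$, and so $\sum_iz_i=O(\varepsilon)$. In particular $\mathcal J$ contains two different indices $i,j$. By (5.3) and (5.1),
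$$
0=\partial_iU(0)-\partial_jU(0)=\varepsilon\big[2R^2s_0^2(\alpha_i-\alpha_j)(2s_0-\xi)+O(\kappa)\big].
$$
Thus $\xi=2s_0+O(\kappa)$, and $f_\xi^{(4)}(R^2)=12s_0^5+O(\kappa)$.

Now differentiate $U$ twice in the direction $z$. Each derivative falling on $\rho$ contributes a factor $\sum_iz_i=O(\varepsilon)$. Therefore
$$
0=z^{\mathsf T}\mathsf Mz=\varepsilon\Big[16R^4s_0^5\sum_{j\in\mathcal J}\alpha_jz_j^2+O(\kappa)+O(\varepsilon)\Big].
$$
This is impossible when $\kappa$ and $\varepsilon$ are small.

*Part 2.* On $N_\varepsilon$ we have $s=s_0+o(1)$ and $\xi=\xi_0+o(1)$. The function $r\mapsto f_{s_0}(r^2)$ has a nondegenerate minimum at $R$. So $r\mapsto V(x,re_j)$ has one at some $r=R+o(1)$, uniformly in $x$ and $V$. By $G$-invariance, $re_j$ is a critical point of $V(x,\cdot)$ and the Hessian there is diagonal.

For $i\ne j$, differentiate $V$ twice along the circle $r(e_j\cos\phi+e_i\sin\phi)$ at $\phi=0$. The radial terms are constant on this circle, and we obtain
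$$
r^2\,\partial_{y_i}^2V(x,re_j)=\varepsilon\big[b_1\alpha_i-b_2\alpha_j+O(\kappa)+o(1)\big].
$$
By (5.2), this is nonzero for small $\kappa$ and $\varepsilon$. The critical point is therefore nondegenerate, and hence robust. ∎

### 5.2 The main result

**Theorem 12.** *Let $d,m\ge1$, and assume (I), (II) and (III). In particular, $\mu$ may be any compactly supported density and $\sigma$ any continuous positive bandwidth. Then there is $c_0>0$ such that every $c\in(-c_0,0)$ is the energy of a bounded critical map $T:X\to\mathbb R^m$.*

*The law of $T$ is carried by $2m+1$ disjoint balls centered at $0,\pm Re_1,\dots,\pm Re_m$. Each ball has positive mass, and their radii tend to zero as $c\to0$. In particular, the law is not carried by a hyperplane.*

*Moreover, there is a continuum of critical maps of this form whose laws are pairwise non-congruent, and which are therefore distinct.*

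*Proof.* Let $E_0=2(1-s_0+s_0\log s_0)$, which is positive. Write $c=-E_0\varepsilon$, with $\varepsilon$ small.

*Step 1: expansions.* Since $\mu$ has no atoms, we can choose disjoint sets $A_1(t),\dots,A_m(t)\subseteq N_\varepsilon$, increasing in $t\in[0,2]$, with $\mu(A_j(t))=t\varepsilon\alpha_j$. Call $T$ *$t$-admissible* if it is within $\delta_\varepsilon$ of $\{\pm Re_j\}$ on each $A_j(t)$ and satisfies $|T|\le\varepsilon^2$ elsewhere. We claim that, uniformly over such maps,
$$
\bar V_T=V_0+t\varepsilon W+o(\varepsilon),\qquad\mathcal C(T)=tc+o(\varepsilon).\tag{5.4}
$$

Rounding $T$ to the values $0,\pm Re_j$ changes it by $o(\varepsilon)$ in $L^1$, so we may assume that it takes only these values. Pairs of satellite points have total mass $O(\varepsilon^2)$. Also $K(Re_j)=s_0$, $L(Re_j)=-\log s_0$, and $\Xi(x,x')=\xi(x)+o(1)$ for $x'\in N_\varepsilon$. Hence
$$
I(T)=1-2t\varepsilon(1-s_0)+O(\varepsilon^2),
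$$
and the attraction energy is $-2t\varepsilon s_0\log s_0+o(\varepsilon)$. This gives the second formula in (5.4).

The first formula follows by substituting the same estimates in the definition of $V_T$. Averaging over $G$ splits the mass $t\varepsilon\alpha_j$ equally between $Re_j$ and $-Re_j$.

*Step 2: selections.* Let
$$
\mathcal Q=\{V\in\mathcal V:\ V=\bar V,\ \|V-V_0-\varepsilon W\|\le\kappa\varepsilon\}.
$$
This set is compact and convex, and it is nonempty by (5.4). We define two kinds of sets of robust critical points of $V(x,\cdot)$:

- for $x\in X$, $E^0(V,x)$ consists of those in the open ball $B(0,\varepsilon^2)$;
- for $x\in N_\varepsilon$, $E^j(V,x)$ consists of those in $B(Re_j,\delta_\varepsilon)\cup B(-Re_j,\delta_\varepsilon)$.

These multifunctions are equivariant. By Lemma 10 they are lower semicontinuous and have Borel graphs. By Lemma 11 they are nonempty for $V\in\mathcal Q$. Since $\mathcal Q$, $X$ and $N_\varepsilon$ are compact, there is $\eta>0$ such that they are nonempty for every $V$ in
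$$
\mathcal K=\{V\in\mathcal V:\ \bar V\in\mathcal Q,\ \|V-\bar V\|\le\eta\}.
$$
The set $\mathcal K$ is compact, convex and invariant. The number $\eta$ depends on $\varepsilon$, and we need no lower bound for it.

By equicontinuity of $\mathcal V$, there is a finite $G$-invariant set $\Sigma\subseteq X\times\overline{\mathcal D}$ such that
$$
V\in\mathcal V\ \text{ and }\ (V-\bar V)|_\Sigma=0\quad\Longrightarrow\quad\|V-\bar V\|\le\eta.\tag{5.5}
$$
Let $F$ be the direct sum of $\mathbb R^m$ and the space of functions $\Sigma\to\mathbb C$ with zero $G$-average. This real representation has no nonzero fixed vector. Put $n=\dim F$, and let $S^0,\dots,S^m$ be equivariant selections of $E^0,\dots,E^m$ on $\Omega_n\times\mathcal K$, given by Lemma 3.

*Step 3: the fixed point.* Fix $\tau\in(0,1)$, independent of $\varepsilon$, with $\tau\|W\|\le\kappa/2$. For $|t-1|\le\tau$ define
$$
T(\omega,V,t)=\begin{cases}S^j(\omega,V)&\text{on }A_j(t),\quad1\le j\le m,\\ S^0(\omega,V)&\text{elsewhere.}\end{cases}
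$$
This map is $t$-admissible. As an element of $L^1$, it depends continuously and equivariantly on $(\omega,V,t)$, where $G$ acts trivially on $t$. Set
$$
\Phi=\Big(V_T,\ t+\frac{\mathcal C(T)-c}{|c|}\Big),\qquad
\Psi=\Big(\Big(\int_{A_j(t)}T\cdot e_j\,d\mu\Big)_{j=1}^m,\ (V_T-\bar V_T)|_\Sigma\Big).
$$

By (5.4) and the choice of $\tau$, we have $\bar V_T\in\mathcal Q$, and the second component of $\Phi$ is $1+o(1)$. These estimates use only admissibility, so they do not depend on $\eta$, $n$ or the selections. By (5.5), $\Phi$ therefore lies in $\mathcal K\times[1-\tau,1+\tau]$ wherever $\Psi=0$.

Lemma 4 now gives $(\omega,V,t)$ with
$$
V=V_T,\qquad\mathcal C(T)=c,\qquad\Psi=0 .
$$
For a.e. $x$, the point $T(x)$ lies in the closure of a set of critical points of $V(x,\cdot)=V_T(x,\cdot)$. So $T$ is a critical map of energy $c$.

*Step 4: the clusters.* Since $\int_{A_j(t)}T\cdot e_j\,d\mu=0$, the balls about $Re_j$ and $-Re_j$ both have positive mass. For small $\varepsilon$, the $2m+1$ balls are disjoint and no hyperplane meets all of them.

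Finally, repeat Step 3 with the second component of $\Phi$ replaced by the constant $1$. For every small $\varepsilon$, this gives a critical map of the same form with $t=1$. The largest mass which its law assigns to a ball of radius $R/4$ is exactly $1-\varepsilon$. Different values of $\varepsilon$ therefore give non-congruent laws. ∎
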